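# The Sample Complexity of Learning a Contraction from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a noisy contractive system must be observed before its dynamics can be predicted at a fresh, counterfactual, state. The unknown map is an arbitrary $L$-contraction of Euclidean $\mathbb R^d$, the noise is Gaussian, and $\tau=1/(1-L)$. For $d\ge4$, the trajectory length needed to reach accuracy $\varepsilon$ with fixed confidence is $\varepsilon^{-(d+2)}+\tau\varepsilon^{-(d-3)}$, up to constant factors. The second term becomes $\tau\log(1/\varepsilon)$ for $d=3$ and $\tau$ for $d=2$, and it vanishes for $d=1$. The lower bound, which also applies to the expected error, comes from a cascade in which $d-1$ slow coordinates drive a fast one. For the upper bound we show that every contraction has a linearization whose residual is small and regular on the scale of the invariant measure, uniformly in $L$.

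## 1 Introduction

Let a state in $\mathbb R^d$ evolve according to
$$x_{t+1}=f(x_t)+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2I),\tag{1}$$
where all that is known about $f$ is that it contracts distances by a factor $L<1$. The system forgets its past on the time scale $\tau=1/(1-L)$. With independent covariates on a fixed domain, a Lipschitz function is learned to accuracy $\varepsilon$ from order $\varepsilon^{-(d+2)}$ samples (Tsybakov, 2009). We ask how much more a single trajectory of (1) costs when $\tau$ is large.

Ziemann, Sandberg and Matni (2022) showed that contraction suffices for the least squares estimator to generalize to a fresh trajectory. Their guarantees multiply the i.i.d. sample size by $\tau^2$. For example, their error bound for scalar Lipschitz dynamics is of order $(\tau^2/T)^{1/3}$ after $T$ steps. They ask which learning problems really require mixing. We answer this question for Euclidean contractions by finding the exact joint dependence on $\tau$ and $\varepsilon$.

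**Problem Formulation.** Fix $L\in[1/2,1)$. Let $\mathbb F_L$ be the class of all $f:\mathbb R^d\to\mathbb R^d$ with $|f(x)-f(x')|\le L|x-x'|$, where $|\cdot|$ is the Euclidean norm. For such $f$, system (1) has a unique invariant law $\nu$, which has finite second moments (Diaconis and Freedman, 1999). The learner sees a stationary trajectory $x_0,\dots,x_T$ and returns a function $\hat f$. As in the stationary case of Ziemann et al. (2022), the error is $|\hat f(\xi)-f(\xi)|$, where $\xi\sim\nu$ is independent of the data. The *sample complexity* $T^\star(\varepsilon,\delta)$ is the least $T$ for which some estimator satisfies
$$\sup_{f\in\mathbb F_L}\mathbf P\big(|\hat f(\xi)-f(\xi)|>\sigma\varepsilon\big)\le\delta .$$

### 1.1 Contributions

Fix $d$ and a small $\delta$. Theorems 1 and 2 show that, uniformly over $L$ and small $\varepsilon$,
$$T^\star(\varepsilon,\delta)\asymp\varepsilon^{-(d+2)}+\tau\,\gamma_d(\varepsilon),\qquad
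\gamma_d(\varepsilon)=\begin{cases}0&d=1,\\ 1&d=2,\\ \log(1/\varepsilon)&d=3,\\ \varepsilon^{-(d-3)}&d\ge4.\end{cases}\tag{2}$$
No logarithmic factors are hidden.

The first term is free of $\tau$, even though $\nu$ may fill a ball of radius $\sigma\sqrt\tau$, on which the class has metric entropy of order $\tau^{d/2}\varepsilon^{-d}$. In the second term, $\tau$ enters linearly and, for $d\ge4$, multiplies five fewer powers of $1/\varepsilon$ than the i.i.d. sample size contains. For $d\ge3$ this term grows with the accuracy, so it cannot be absorbed into a burn-in of a fixed number of relaxation times.

Our lower bounds carry over to the expected error used by Ziemann et al. (2022). The matching upper bound holds in probability and is attained by a local averaging estimator. We do not prove it in expectation or for least squares.

### 1.2 Further Related Work

Linear systems and certain generalized linear systems can be learned without mixing (Simchowitz et al., 2018; Jain et al., 2021). In realizable linear regression with Markov covariates, mixing affects only the burn-in (Nagaraj et al., 2020).

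For nonparametric classes, Ziemann and Tu (2022) move mixing into a remainder term under a hypercontractivity assumption. That remainder is small only once $T$ exceeds the product of a dependency constant and a metric entropy, which for Lipschitz classes is of order $\varepsilon^{-d}$. Ziemann, Tu, Pappas and Matni (2024) obtain a leading term free of mixing for weakly subgaussian classes. Wang and Tyagi (2026) remove boundedness and hypercontractivity, with Hölder rates in which a dependency constant divides the sample size. Kachaiev, Villa and Rosasco (2026) study kernel methods under uniform geometric ergodicity. Minimax results for scalar autoregression, such as Arkoun and Pergamenchtchikov (2008), keep the stability margin fixed. To our knowledge, neither half of (2) was known with its dependence on $\tau$.

Several of our ingredients are classical. Occupation measures of diffusions are known to gain two dimensions over i.i.d. samples (Dalalyan and Reiß, 2007; Wang and Zhu, 2023). The third dimension in (2) is gained because near-isometries are nearly affine, a principle that goes back to John (1961). Our linearization is a variant of statistical linearization (Caughey, 1963). We also use Minty's (1962) parametrization of monotone maps, in the manner of Alberti and Ambrosio (1999), and coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006; see Feldman et al., 2018, for a discrete-time counterpart).

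### 1.3 Preliminaries and Notation

We write $\|\cdot\|$ for the operator norm, $|v|_M=(v^\top Mv)^{1/2}$, $B(x,s)$ for a Euclidean ball, and $\operatorname{vol}$ for Lebesgue measure. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. They never depend on $f$, $L$, $T$ or $\varepsilon$. Rescaling the state preserves $\mathbb F_L$, so we take $\sigma=1$ in Section 3 and in all proofs. The stationary process is indexed by $\mathbb Z$. For $\varepsilon\le1/2$,
$$\Gamma_d(\varepsilon):=\int_0^1\min\{\varepsilon^{-1},s^{-1/2}\}^{d-1}\,ds\asymp\max\{1,\gamma_d(\varepsilon)\}.$$

We use the discrete Girsanov formula in the following form. Let $w_j$ be finitely many successive noise variables. Let $c_j$ be determined before $w_j$ is drawn, with $\sum_j|c_j|^2\le a^2$, and put
$$\mathcal E=\exp\Big(-\sum_j\langle c_j,w_j\rangle-\tfrac12\sum_j|c_j|^2\Big).$$
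Under $\mathcal E\,d\mathbf P$, the $w_j+c_j$ are i.i.d. standard Gaussian and independent of the initial state. Moreover,
$$\mathbf E\,\mathcal E^p\le e^{p(p-1)a^2/2}\ \text{ for }p\notin(0,1),\qquad \|\mathcal E-1\|_{L^p}\le C_p\,a\ \text{ for }p\ge1,\ a\le1.\tag{3}$$
The second bound follows from the first, the inequality $|\mathcal E-1|\le(1+\mathcal E)|\log\mathcal E|$, and the subgaussian tails of $\sum_j\langle c_j,w_j\rangle$.

## 2 Results

We begin with the limit that no estimator can pass.

**Theorem 1 (Lower Bound).** *There are $c,\varepsilon_0,\delta_0>0$, depending only on $d$, such that the following holds. If $\varepsilon\le\varepsilon_0$ and $T\le c\,(\varepsilon^{-(d+2)}+\tau\gamma_d(\varepsilon))$, then every estimator satisfies*
$$\sup_{f\in\mathbb F_L}\mathbf P\big(|\hat f(\xi)-f(\xi)|>\sigma\varepsilon\big)\ge\delta_0 .$$

This limit is attained over the whole class, with no further assumption on $f$ or $\nu$.

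**Theorem 2 (Upper Bound).** *For every $\delta\in(0,1)$ there is $C=C(d,\delta)$ such that the following holds. For every $\varepsilon\le1/2$ there is an estimator, not depending on $L$, such that $\mathbf P(|\hat f(\xi)-f(\xi)|>\sigma\varepsilon)\le\delta$ whenever $f\in\mathbb F_L$ and*
$$T\ge C\Big(\varepsilon^{-(d+2)}+\min\big\{\tau,\ \sigma^{-2}\|\operatorname{Cov}\xi\|\big\}\,\gamma_d(\varepsilon)\Big).$$

Together the two theorems give (2) for every fixed $\delta<\delta_0$. For the expected error we have the following.

**Theorem 3 (Expected Error).** *For $d\ge2$ and $T\ge\tau$,*
$$\inf_{\hat f}\sup_{f\in\mathbb F_L}\frac{\mathbf E|\hat f(\xi)-f(\xi)|}{\sigma}\gtrsim T^{-\frac1{d+2}}+\begin{cases}(\tau/T)\log^{-3/2}(eT/\tau)&d=2,3,\\ (\tau/T)^{\frac1{d-3}}&d\ge4.\end{cases}$$

### 2.1 The Role of the Norm

Ziemann et al. (2022) allow contraction in any norm, and their variance proxy bound changes only through the distortion between that norm and $|\cdot|$. The sharp rate is far more sensitive. The norm below is within a factor $\sqrt2$ of the Euclidean one.

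**Proposition 1 (Other Norms).** *Let $d\ge2$, and replace $\mathbb F_L$ by the class of $L$-contractions for the norm $\max\{|z|,|y|\}$ on $\mathbb R^{d-1}\times\mathbb R$. Then the conclusion of Theorem 1 holds for $\varepsilon\le\varepsilon_0$ and $T\le c\,\tau^{(d-1)/2}\varepsilon^{-(d+1)}$.*

Theorems 1 and 3 and Proposition 1 are proved in Appendix A.

## 3 Proof Strategy for Theorems 1 and 2

The hard systems are cascades on $\mathbb R^{d-1}\times\mathbb R$:
$$f(z,y)=\big(\rho z,\ g(z/\sqrt\lambda)\big),\qquad\rho=L^2,\quad\lambda=(1-\rho^2)^{-1}\in[\tau/4,\tau].\tag{4}$$
Squared lengths add, so a contraction margin of $1/\tau$ leaves room for a slope of $\tau^{-1/2}$. The coordinate $z$ ranges over distances $\tau^{1/2}$, so $g$ can vary by order one. To learn $g$ at a point, the diffusion-like process $z_t/\sqrt\lambda$ must come within about $\varepsilon$ of it. In $d-1$ dimensions this takes $\gamma_d(\varepsilon)$ relaxation times.

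The main work is to show that no contraction is harder than (4).

### 3.1 Linearization

**Proposition 2 (Contraction Implies Near Linearity).** *For every $f\in\mathbb F_L$ one can choose the origin of the state space and a matrix $A$ with $\|A\|\le L$ so that*
$$G=\sum_{k\ge0}A^k(A^k)^\top,\qquad r(x)=f(x)-Ax,\qquad\psi(x)=x-A^\top f(x)$$
*satisfy*
$$\mathbf E|\xi|_{G^{-1}}+\mathbf E|r(\xi)|_G+\mathbf E|\psi(\xi)|_G\lesssim1 .$$

We keep this notation from now on and call $u=G^{-1/2}x$ the *whitened* state. Let $\ell_1^2\ge\dots\ge\ell_d^2$ be the eigenvalues of $G$, which lie in $[1,\tau]$, and put $\ell=\ell_d$. Along the $i$th eigenvector, the state has size $O(\ell_i)$ while the residual has size $O(1/\ell_i)$. A system that is spread out in all $d$ directions is therefore almost linear.

**Proposition 3 (Anti-Concentration).** *For every Borel set $S$ and every $a>0$,*
$$\mathbf P(G^{-1/2}\xi\in S)\le C/a+e^{a^2/2}\operatorname{vol}(S)^{1/2}.$$

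**Proposition 4 (Regularity).** *For every $\delta>0$ there are $K$ and $\eta_0\in(0,1]$, depending only on $(d,\delta)$, such that for each $\eta\le\eta_0$, with probability at least $1-\delta$,*
$$|r(x)-r(\xi)|_G\le K\eta\quad\text{for all $x$ with }|x-\xi|_{G^{-1}}\le\eta .$$

These three results are proved in Appendix B. They show that it is enough to resolve the whitened state at scale $\min\{1,\varepsilon\ell\}$.

### 3.2 Coverage and Estimation

Partition the whitened space into cubes $Q$ of side $\eta$, aligned with the eigenvectors of $G$. Let $\pi_Q$ be the stationary probability of $Q$, and let $N_Q$ count the visits to $Q$ during $n$ consecutive times.

**Proposition 5 (Coverage).** *For all $\kappa,\beta\in(0,1]$ there is $C=C(d,\kappa,\beta)$ such that the following holds. If $\varepsilon\le1/2$, $\ \kappa\min\{1,\varepsilon\ell\}\le\eta\le1$ and $n\ge C(\varepsilon^{-(d+1)}+\ell_1^2\,\Gamma_d(\varepsilon))$, then*
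$$\mathbf E\sum_Q|N_Q/n-\pi_Q|\le\beta .$$

The proof is in Appendix C. The learner knows neither $A$ nor $G$, but rough estimates suffice. Let $n=\lfloor T/2\rfloor$ and $k=\lceil\varepsilon^{-2}\rceil$, and let $K_1,\kappa_1$ be constants depending on $(d,\delta)$.

1. Find an ellipsoid $\{x:|x-\hat m|_{\hat G^{-1}}\le1\}$ of least volume containing at least half of $x_0,\dots,x_{n-1}$ (Rousseeuw, 1985). Put $\hat\ell=\lambda_{\min}(\hat G)^{1/2}$.
2. Regress $x_{t+1}$ on $(1,x_t)$ over the times $t\in[n,2n)$ with $|x_t-\hat m|_{\hat G^{-1}}\le K_1$. Call the slope $\hat A$.
3. Given $x$, let $I_x$ be the first $k$ times $t\in[n,2n)$ with $|x_t-x|_{\hat G^{-1}}\le\kappa_1\min\{1,\varepsilon\hat\ell\}$. Return
$$\hat f(x)=\frac1k\sum_{t\in I_x}\big(x_{t+1}+\hat A(x-x_t)\big).\tag{5}$$

If a step is undefined, or there are fewer than $k$ such times, return $x$. Appendix D shows that this estimator proves Theorem 2 for $d\ge2$, and gives the modification needed for $d=1$.

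## 4 Applications of Theorems 1 and 2

**Example 1 (When slow mixing is free).** Setting $\varepsilon\asymp T^{-1/(d+2)}$ in (2) shows exactly when the i.i.d. rate is attainable in probability, uniformly over $\mathbb F_L$.

| Dimension | Condition |
|---|---|
| $d=1$ | none |
| $d=2$ | $\tau\lesssim T$ |
| $d=3$ | $\tau\lesssim T/\log T$ |
| $d\ge4$ | $\tau\lesssim T^{5/(d+2)}$ |

In particular, scalar contractions are learned at rate $\sigma T^{-1/3}$ however close $L$ is to one. Already in the plane, no consistent guarantee holds uniformly in $L$.

**Example 2 (Bounded dynamics).** If $|f|\le B$, then $\|\operatorname{Cov}\xi\|\le B^2+\sigma^2$. By Theorem 2, a trajectory of length of order $\varepsilon^{-(d+2)}+(B/\sigma)^2\gamma_d(\varepsilon)$ suffices, whatever the contraction margin.

## 5 Discussion

For Euclidean contractions, the cost of slow mixing is the time a $(d-1)$-dimensional diffusion needs to find a small ball. The remaining dimension does not contribute, because a contraction can be appreciably nonlinear only in directions along which its invariant measure is narrow.

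Our constant $C(d,\delta)$ grows quickly as $\delta\to0$, and we do not know whether Theorem 3 is sharp. For $d=2,3$, that theorem shows that rarely visited regions can make the expected error much larger than the typical one. Other open questions are whether least squares attains (2), and what happens for non-Gaussian noise or a nonstationary start.

## A Proof of Theorem 1 and Its Variants

We use Assouad's method in the following form. For $\omega\in\{\pm1\}^N$, let $\omega^j$ be $\omega$ with its $j$th sign flipped.

**Lemma 1.** *Let systems $f_\omega$ have invariant laws $\nu_\omega$ and trajectory laws $P_\omega$. Suppose there are disjoint sets $S_j$ and a measure $\mu$ such that, for all $\omega$ and $j$,*
$$|f_\omega-f_{\omega^j}|>2\varepsilon\text{ on }S_j,\qquad\nu_\omega\ge\mu,\qquad d_{TV}(P_\omega,P_{\omega^j})\le\tfrac12 .$$
*Then every estimator has $\max_\omega\mathbf P(|\hat f(\xi)-f_\omega(\xi)|>\varepsilon)\ge\mu(\bigcup_jS_j)/4$.*

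*Proof.* At $x\in S_j$, the estimate cannot be within $\varepsilon$ of both $f_\omega(x)$ and $f_{\omega^j}(x)$. The two failure probabilities therefore sum to at least $1/2$. Average over $\omega$ and integrate against $\mu$. ∎

For a dimension $k$ and a width $h\le1$, let $a_j$ enumerate $2h\mathbb Z^k\cap[-1,1]^k$ and define
$$g_\omega(u)=\tfrac25\sum_j\omega_j\,(h-|u-a_j|)_+ .$$
This function is $\frac25$-Lipschitz and bounded by $2h/5$. On $B(a_j,h/2)$ we have $|g_\omega-g_{\omega^j}|\ge2h/5$. These balls are disjoint, lie in $[-2,2]^k$, and have total volume $\gtrsim1$.

### A.1 Proof of Theorem 1

Take $h=6\varepsilon$. It suffices to treat whichever of the two terms is larger.

**The first term.** Suppose $T\le2c\,\varepsilon^{-(d+2)}$. Let $k=d$, $f_\omega=(g_\omega,0,\dots,0)$ and $S_j=B(a_j,h/2)$. Each $\nu_\omega$ is a mixture of laws $N(y,I)$ with $|y|\le h$. Its density is thus at most $1$ everywhere and $\gtrsim1$ on $[-2,2]^d$, and it is within $h/2$ of $N(0,I)$ in total variation. Changing first the transition kernel and then the initial law, Pinsker's inequality gives
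$$d_{TV}(P_\omega,P_{\omega^j})\le\Big(\frac T4\int|f_\omega-f_{\omega^j}|^2d\nu_\omega\Big)^{1/2}+h\le C\sqrt{Th^{d+2}}+h .$$
This is at most $1/2$ for small $c$ and $\varepsilon_0$, and Lemma 1 applies.

**The second term.** Now $d\ge2$, and for small $\varepsilon_0$ we may assume $T+1\le3c\,\tau\gamma_d(\varepsilon)$. Let $k=d-1$ and let $f_\omega$ be the cascade (4) with $g=g_\omega$. Its squared Lipschitz constant is at most $L^4+\frac4{25}(1-L^4)$. This is at most $L^2$ because $21L^2\ge4$.

The process $u_t=z_t/\sqrt\lambda$ is a Gaussian autoregression with marginal $N(0,I_k)$, and its law does not depend on $\omega$. Given this process, the $y_t$ are independent with laws $N(g_\omega(u_{t-1}),1)$. Hence
$$\nu_\omega\ge\mu:=c'\,N(0,\lambda I_k)\otimes\mathrm{Leb}|_{[-1,1]}$$
for an absolute constant $c'>0$. The sets $S_j=\{(z,y):|z/\sqrt\lambda-a_j|\le h/2\}$ have total $\mu$-measure $\gtrsim1$.

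Drive the systems $\omega$ and $\omega^j$ by the same noise. Their trajectories coincide unless one of $u_{-1},\dots,u_{T-1}$ lies in $B(a_j,h)$. Call the probability of this event $p_{\rm hit}$. It remains to show $p_{\rm hit}\le1/2$, which we do by the classical Green function argument.

Started from $u\in B(a_j,h)$, the process after $t\ge1$ steps has law $N(\rho^tu,s_t^2I)$, where
$$s_t^2=1-\rho^{2t}\le\min\{1,t/\lambda\},\qquad|\rho^tu-u|\le|u|s_t^2\lesssim s_t .$$
Its density is therefore $\gtrsim s_t^{-k}$ on $B(u,s_t)$. So it lies in $B(a_j,2h)$ with probability $\gtrsim h^k\min\{h^{-1},\sqrt{\lambda/t}\}^k$, and this also holds for $t=0$.

Fix $\theta\in(0,1]$. The expected number of visits to $B(a_j,2h)$ at lags $0,\dots,\lfloor\theta\lambda\rfloor$ after the first hit is $\gtrsim h^k\lambda J$, where
$$J=\int_0^\theta\min\{h^{-1},s^{-1/2}\}^k\,ds .$$
By stationarity, the expected number of visits during $[-1,T-1+\theta\lambda]$ is $\lesssim(T+1+\theta\lambda)h^k$. The strong Markov property gives $p_{\rm hit}\lesssim((T+1)/\lambda+\theta)/J$.

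If $h^2\le\theta$, then $J\ge\theta^{1-k/2}\ge\sqrt\theta$. Since the integrand is nonincreasing, also $J\ge\theta\,\Gamma_d(h)\gtrsim\theta\gamma_d(\varepsilon)$. Thus
$$p_{\rm hit}\lesssim\frac{T+1}{\theta\tau\gamma_d(\varepsilon)}+\sqrt\theta .$$
Choose $\theta$, then $c$, then $\varepsilon_0$ small, and apply Lemma 1. ∎

### A.2 Proof of Theorem 3

The terms $T^{-1/(d+2)}$ and $(\tau/T)^{1/(d-3)}$ follow from Theorem 1, with $\varepsilon$ a small multiple of the term in question.

For the remaining term, use (4) with $g_\pm(u)=\pm\frac25\min\{1,(u^{(1)}-R)_+\}$, where $R\ge2$ and $u^{(1)}$ is the first coordinate. Under common noise, the two trajectories coincide unless $u_t^{(1)}>R$ for some $t\in[-1,T-1]$. From such a state, at each lag $t\le\lambda/R^2$, the first coordinate is at least $\rho^tR\ge R-1/R$ with probability at least $1/2$. Counting visits as above and using $T\ge\tau$,
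$$p_{\rm hit}\lesssim\Big(1+\frac{R^2T}{\lambda}\Big)\mathbf P\big(N(0,1)\ge R-1/R\big)\lesssim\frac T\tau\,Re^{-R^2/2}.$$
Choose $R\ge2$ so that $(T/\tau)Re^{-R^2/2}$ equals a small constant. Then $p_{\rm hit}\le1/2$ and $R^2\asymp\log(eT/\tau)$.

On the set $\{R+1/R\le u^{(1)}\le R+2/R\}$ the two maps differ by at least $4/(5R)$. This set has $\mu$-measure $\gtrsim e^{-R^2/2}/R$. Lemma 1 with $N=1$ and $\varepsilon=1/(3R)$ gives an expected error $\gtrsim e^{-R^2/2}/R^2\gtrsim\tau/(TR^3)$. ∎

### A.3 Proof of Proposition 1

Take $k=d-1$, $h=6\varepsilon/\sqrt\lambda$ and $f_\omega(z,y)=(\rho z,\sqrt\lambda\,g_\omega(z/\sqrt\lambda))$. In the given norm, its Lipschitz constant is at most $\max\{\rho,2/5\}\le L$. Define $\mu$ and $S_j$ as for the cascade in Appendix A.1. Conditioning on $(u_t)$ shows that the Kullback–Leibler divergence between $P_\omega$ and $P_{\omega^j}$ is $\lesssim(T+1)\varepsilon^2h^{d-1}\asymp(T+1)\varepsilon^{d+1}\tau^{-(d-1)/2}$. Apply Pinsker's inequality and Lemma 1. ∎

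## B Proofs Related to Linearization

We first need estimates on the two Gramians of a linear contraction that are uniform in its norm.

**Lemma 2.** *Let $\|A\|<1$, $G=\sum_kA^k(A^k)^\top$ and $H=\sum_k(A^k)^\top A^k$. Then:*

*(a) $\sum_{k\ge0}(k+1)^{-1/2}\|A^kH^{-1/2}\|\lesssim1$;*

*(b) $\sum_{k\ge0}\|G^{-1/2}A^kH^{-1/2}\|\lesssim1$;*

*(c) $cH\preceq G\preceq CH$;*

*(d) $|(I-AA^\top)y-Az|_G\lesssim|y|_{G^{-1}}+|z|_G$ for all $y,z$.*

*Proof.* (a) The matrices $(A^j)^\top A^j$ decrease in $j$. Hence
$$H=\sum_{j<k}(A^j)^\top A^j+(A^k)^\top HA^k\succeq(A^k)^\top(H+kI)A^k,$$
that is, $\|(H+kI)^{1/2}A^kH^{-1/2}\|\le1$. Let $v_i$ be orthonormal eigenvectors of $H$, with eigenvalues $h_i\ge1$. The same monotonicity gives $|A^kv_i|^2\le\min\{1,h_i/(k+1)\}$. Therefore
$$\|A^{2k+1}H^{-1/2}\|\le\|A^{2k}H^{-1/2}\|\le\|A^k(H+kI)^{-1/2}\|\le\sum_i\min\Big\{h_i^{-1/2},\frac{h_i^{1/2}}{k+1}\Big\}.$$
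Multiply by $(k+1)^{-1/2}$ and sum over $k$, splitting at $k+1=h_i$. Each $i$ contributes at most $5$.

(b) Similarly $G\succeq(j+1)A^j(A^j)^\top$, so $\|G^{-1/2}A^j\|\le(j+1)^{-1/2}$. With $j=\lfloor k/2\rfloor$, the $k$th term is at most $(j+1)^{-1/2}\|A^jH^{-1/2}\|$. Apply (a).

(c) The matrix $D=I-A^\top A$ is positive semidefinite and $\operatorname{tr}(GD)=\operatorname{tr}(G-AGA^\top)=d$. So $\|G^{1/2}DG^{1/2}\|\le d$. Also $\|G^{-1/2}AG^{1/2}\|\le1$ and $I=\sum_k(A^k)^\top DA^k$. Hence, by (b),
$$|v|_G^2=\sum_k\langle A^kv,DA^kGv\rangle\le d\sum_k|G^{-1/2}A^kv|\;|G^{-1/2}A^kGv|\lesssim|v|_H|v|_G .$$
This gives $G\preceq CH$. Replacing $A$ by $A^\top$ gives the reverse bound.

(d) The trace argument applied to $A^\top$ gives $\|H^{1/2}(I-AA^\top)H^{1/2}\|\le d$. Moreover $|Az|_H\le|z|_H$. This proves (d) with $H$ in place of $G$, and (c) finishes the proof. ∎

### B.1 Proof of Proposition 2

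**Choice of $A$.** Let $\Theta$ be uniform on the sphere of radius $\sqrt d$, so that $\mathbf E\Theta\Theta^\top=I$. For $m\in\mathbb R^d$ and $I\preceq G\preceq\tau I$, define
$$m'=\mathbf Ef(m+G^{1/2}\Theta),\qquad A=\mathbf E\big[f(m+G^{1/2}\Theta)\Theta^\top\big]G^{-1/2},\qquad G'=I+AGA^\top .$$
By the divergence theorem, $A$ is the average of the Jacobian of $f$ over the ellipsoid $m+G^{1/2}B(0,\sqrt d)$. Hence $\|A\|\le L$ and $I\preceq G'\preceq\tau I$. If $x^\circ$ is the fixed point of $f$, then $|m'-x^\circ|\le L(|m-x^\circ|+\sqrt{d\tau})$.

The continuous map $(m,G)\mapsto(m',G')$ thus preserves the compact convex set $B(x^\circ,\tau\sqrt{d\tau})\times\{I\preceq G\preceq\tau I\}$. By Brouwer's theorem it has a fixed point. Move the origin to $m$, which replaces $f$ by $f(m+\cdot)-m$. With $Z=G^{1/2}\Theta$ we then have
$$\mathbf EZ=\mathbf Ef(Z)=0,\qquad\mathbf E[f(Z)\Theta^\top]=AG^{1/2},\qquad G=I+AGA^\top .$$
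The last identity says that $G$ is the Gramian in the statement.

**The bound on $\psi$.** Let $q(x)=|x|^2-|f(x)|^2$. By Bessel's inequality, $\mathbf E|f(Z)|^2\ge\operatorname{tr}(AGA^\top)=\mathbf E|Z|^2-d$, so $\mathbf Eq(Z)\le d$. For fixed $x$, contraction gives
$$\Delta:=|x-Z|^2-|f(x)-f(Z)|^2=q(x)+q(Z)-2\langle x,Z\rangle+2\langle f(x),f(Z)\rangle\ge0 .$$
Taking expectations, $0\le\mathbf E\Delta\le q(x)+d$. In particular $q+d\ge0$ everywhere. Multiplying by $\Theta$ before taking expectations,
$$\mathbf E[\Theta\Delta]=\mathbf E[\Theta\,(q(Z)+d)]-2G^{1/2}\psi(x).$$
Since $|\Theta|=\sqrt d$ and both $\Delta$ and $q(Z)+d$ are nonnegative,
$$2|\psi(x)|_G\le\sqrt d\,(q(x)+3d).$$
Stationarity gives $\mathbf E|\xi|^2=\mathbf E|f(\xi)|^2+d$, that is, $\mathbf Eq(\xi)=d$. Hence $\mathbf E|\psi(\xi)|_G\le2d^{3/2}$.

**The other two bounds.** By the definition of $\psi$, we have $x_t=\psi(x_t)+A^\top(x_{t+1}-w_t)$. Iterating,
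$$x_0=\sum_{k\ge0}(A^k)^\top\psi(x_k)-\sum_{k\ge0}(A^{k+1})^\top w_k\quad\text{in }L^1 .$$
The second sum has covariance $H-I$. By Lemma 2(b), $\mathbf E|x_0|_{H^{-1}}\lesssim\mathbf E|\psi(\xi)|_G+\sqrt d\lesssim1$. Lemma 2(c) converts this into the bound on $\mathbf E|\xi|_{G^{-1}}$. Finally,
$$r=(I-AA^\top)f-A\psi,\tag{6}$$
and $\mathbf E|f(\xi)|_{G^{-1}}\le\mathbf E|\xi|_{G^{-1}}$ by Jensen's inequality and stationarity. Apply Lemma 2(d). ∎

### B.2 Proof of Proposition 3

The idea is to absorb each residual into noise that arrives later. Choose $n$ with $\sum_{j<n}A^j(A^j)^\top\succeq G/2$. Put $r_k=r(x_{-k-1})$ and $v_k=w_{-k-1}$, so that
$$x_0=A^nx_{-n}+\sum_{k<n}A^k(v_k+r_k).$$
Define
$$c_j=\sum_{k:\,2j\le k<n}\frac{A^{k-j}r_k}{\lfloor k/2\rfloor+1}.$$
Then $\sum_jA^jc_j=\sum_kA^kr_k$, and $c_j$ is determined before $v_j$ is drawn. By the triangle inequality in $\ell^2$,
$$\Big(\sum_j|c_j|^2\Big)^{1/2}\le\sum_k(\lfloor k/2\rfloor+1)^{-1/2}\,\|A^{\lfloor k/2\rfloor}H^{-1/2}\|\;|r_k|_H .$$
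The right side has expectation $\lesssim1$, by Lemma 2(a,c) and Proposition 2.

Let $\tilde c_j=c_j\mathbf 1\{\sum_{i\ge j}|c_i|^2\le a^2\}$. This is still determined before $v_j$, and $\sum_j|\tilde c_j|^2\le a^2$. The variable $\tilde x=A^nx_{-n}+\sum_jA^j(v_j+\tilde c_j)$ equals $x_0$ except with probability $C/a$.

Let $\mathcal E$ be the Girsanov density of $\tilde c$. Under $\mathcal E\,d\mathbf P$ and given $x_{-n}$, the vector $G^{-1/2}\tilde x$ is Gaussian with covariance at least $I/2$, so its density is at most $1$. By Cauchy–Schwarz and (3),
$$\mathbf P(G^{-1/2}\tilde x\in S)\le(\mathbf E\,\mathcal E^{-1})^{1/2}\operatorname{vol}(S)^{1/2}\le e^{a^2/2}\operatorname{vol}(S)^{1/2}.\qquad∎$$

### B.3 Proof of Proposition 4

Let $b(u)=G^{1/2}\psi(G^{1/2}u)$. Take $x=G^{1/2}u$ and $x'=G^{1/2}u'$. Since $f$ and $A$ are both $1$-Lipschitz,
$$|r(x)-r(x')|^2\le2|x-x'|^2-2\langle f(x)-f(x'),A(x-x')\rangle=2\langle b(u)-b(u'),u-u'\rangle.\tag{7}$$
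So $b$ is continuous and monotone. By Minty's theorem, $u\mapsto u+b(u)$ is then a bijection of $\mathbb R^d$ whose inverse $\mathcal J$ is $1$-Lipschitz.

By Proposition 2, we can choose $s=s(d,\delta)$ so that $\mathcal K=\{u:|u|\le s,\ |b(u)|\le s\}$ contains $G^{-1/2}\xi$ with probability at least $1-\delta/2$. Let $M$ be a positive integer and $\eta\le\eta_0:=1/(2M+1)$. Call $u\in\mathcal K$ *bad* if $|b(u')-b(u)|>(2M+1)\eta$ for some $u'\in B(u,\eta)$.

For bad $u$, the image of the segment $[u,u']$ under $\mathcal J^{-1}$ is a path that starts at $z=u+b(u)$ and ends more than $2M\eta$ away. Choose points $z_1,\dots,z_M$ on it with $|z_i-z|=2i\eta$. The open balls of radius $\eta$ around these points are disjoint and lie in $B(0,2s+1)$. The map $\mathcal J$ sends them into $B(u,2\eta)$. Hence
$$\operatorname{vol}\{y\in B(0,2s+1):|\mathcal Jy-u|\le2\eta\}\ge M\operatorname{vol}B(0,\eta).$$
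Integrate over bad $u$ and apply Fubini's theorem. The bad set has volume at most $2^d\operatorname{vol}B(0,2s+1)/M$. By Proposition 3, its probability is at most $\delta/2$ once $M=M(d,\delta)$ is large.

Now let $u=G^{-1/2}\xi$ lie in $\mathcal K$ and not be bad, and let $|x-\xi|_{G^{-1}}\le\eta$. With constants depending on $(d,\delta)$, we have $|\psi(x)-\psi(\xi)|_G\lesssim\eta$, and (7) gives $|r(x)-r(\xi)|\lesssim\eta$. Since $G\succeq I$ and $\|G^{-1/2}AG^{1/2}\|\le1$,
$$|f(x)-f(\xi)|_{G^{-1}}\le|A(x-\xi)|_{G^{-1}}+|r(x)-r(\xi)|\lesssim\eta .$$
Identity (6) and Lemma 2(d) now give $|r(x)-r(\xi)|_G\lesssim\eta$. ∎

## C Proof of the Coverage Estimate, Proposition 5

Let $p_t(x,y)$ be the $t$-step transition density of (1). It is positive and continuous.

**Lemma 3.** *Let $t\ge1$. For all $x,x'$ we have $\int|p_t(x,y)-p_t(x',y)|\,dy\lesssim|x-x'|/\sqrt t$. If $\mathcal C$ is a cube of diameter $a\sqrt t$ with $a\le1$, and $x^0\in\mathcal C$, then*
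$$\int\sup_{x\in\mathcal C}|p_t(x,y)-p_t(x^0,y)|\,dy\lesssim a .$$

*Proof.* Run the chain $x'_j$ from $x'$. With the same noise, let $y_0=x$ and
$$y_{j+1}=f(y_j)+w_j+c_j,\qquad c_j=\frac{f(x_j')-f(y_j)}{t-j},\qquad 0\le j<t .$$
By induction, $|x'_j-y_j|\le|x-x'|(t-j)/t$. So $y_t=x_t'$ and $\sum_j|c_j|^2\le|x-x'|^2/t$. Under $\mathcal E\,d\mathbf P$, the process $y$ is the chain started from $x$. Therefore $p_t(x,x_t')/p_t(x',x_t')=\mathbf E[\mathcal E\mid x_t']$. By (3), if $|x-x'|\le\sqrt t$,
$$\Big\|\frac{p_t(x,\cdot)}{p_t(x',\cdot)}-1\Big\|_{L^p(p_t(x',y)dy)}\le C_p\frac{|x-x'|}{\sqrt t}.\tag{8}$$
With $p=1$ this is the first claim, which is trivial when $|x-x'|>\sqrt t$.

For the second claim, regard $\Lambda_x=p_t(x,\cdot)/p_t(x^0,\cdot)$ as a random field under $p_t(x^0,y)dy$. For $x,x'\in\mathcal C$ and $p=d+1$, Cauchy–Schwarz and (8) give
$$\mathbf E|\Lambda_x-\Lambda_{x'}|^p\le\big(\mathbf E\Lambda_{x'}^{2p-1}\big)^{1/2}\big(\mathbf E\,\Lambda_{x'}|\Lambda_x/\Lambda_{x'}-1|^{2p}\big)^{1/2}\lesssim(|x-x'|/\sqrt t)^p .$$
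The $i$th dyadic grid of $\mathcal C$ has $\lesssim2^{id}$ pairs of neighbours. The largest increment among them thus has expectation $\lesssim2^{id/p}2^{-i}a$. Summing over $i$ gives $\mathbf E\sup_{x\in\mathcal C}|\Lambda_x-1|\lesssim a$. ∎

**Proof of Proposition 5.** Constants may now depend on $(d,\kappa,\beta)$. By Proposition 2, choose $s\ge1$ with $\mathbf P(|\xi|_{G^{-1}}>s)\le\beta/4$. Let $\mathcal Q$ be the set of cubes that meet $B(0,s)$, so $|\mathcal Q|\lesssim\eta^{-d}$. The other cubes contribute at most $\beta/2$.

Write $u_t=G^{-1/2}x_t$, and define
$$\Pi=\sum_{Q\in\mathcal Q}\pi_Q,\qquad D_t=\sum_{Q\in\mathcal Q}\mathbf P(u_t\in Q\mid u_0\in Q).$$
By Cauchy–Schwarz and stationarity,
$$\Big(\mathbf E\sum_{Q\in\mathcal Q}|N_Q/n-\pi_Q|\Big)^2\le\sum_{Q\in\mathcal Q}\frac{\operatorname{Var}N_Q}{n^2\pi_Q}\le\frac2n\sum_{t=0}^{n-1}(D_t-\Pi)_+ .\tag{9}$$

In the original coordinates, the cubes of $\mathcal Q$ lie in a box $\mathcal B$ centred at $0$ with sides $\lesssim\ell_i$. Cover $\mathcal B$ by cubes of diameter $\sqrt t$ and apply Lemma 3 to each. For $t\ge1$ this gives
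$$D_t\le\int\sup_{x\in\mathcal B}p_t(x,y)\,dy\lesssim\prod_{i=1}^d\Big(1+\frac{\ell_i}{\sqrt t}\Big).\tag{10}$$
We split the sum in (9) into three ranges.

*Short lags, $t<\ell^2$.* Use $D_t\le|\mathcal Q|$. If $\varepsilon\ell>1$, then $|\mathcal Q|\lesssim1$ and the total is $\lesssim\ell_1^2$. Otherwise the total is $\lesssim\varepsilon^{-d}\ell^{2-d}\le\varepsilon^{-(d+1)}$.

*Intermediate lags, $\ell^2\le t\le\ell_1^2$.* The last factor in (10) is at most $2$, so $D_t\lesssim(\ell_1/\sqrt t)^{d-1}$. We claim that also $D_t\lesssim\varepsilon^{1-d}$. For $d=1$ this is the bound just given, and for $\varepsilon\ell>1$ it follows from $|\mathcal Q|\lesssim1$. In the remaining case, each cube has thickness $\eta\ell$ in the original coordinates. The last noise variable lands the state in it with probability at most $\eta\ell$. Hence
$$D_t\lesssim\eta^{1-d}\ell\lesssim\varepsilon^{1-d}\ell^{2-d}\le\varepsilon^{1-d}.$$
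The total over this range is therefore
$$\lesssim\sum_{1\le t\le\ell_1^2}\min\{\varepsilon^{-1},\ell_1/\sqrt t\}^{d-1}\le\ell_1^2\,\Gamma_d(\varepsilon).$$

*Long lags, $t>\ell_1^2$.* We claim $D_t-\Pi\lesssim\ell_1/\sqrt t$. For $t\lesssim\ell_1^2$ this follows from (10). For larger $t$, the box $\mathcal B$ lies in a cube of diameter $C\ell_1\le\sqrt t$. The density of $\nu$ is $\mathbf Ep_t(\xi,\cdot)$, so Lemma 3 and $\mathbf E|\xi|\lesssim\ell_1$ give
$$D_t-\Pi\le\int\sup_{x\in\mathcal B}|p_t(x,y)-p_t(0,y)|\,dy+\mathbf E\int|p_t(0,y)-p_t(\xi,y)|\,dy\lesssim\frac{\ell_1}{\sqrt t}.$$

Altogether, (9) is $\lesssim(\varepsilon^{-(d+1)}+\ell_1^2\Gamma_d(\varepsilon))/n+\ell_1/\sqrt n$. Since $\Gamma_d\ge1$, this is at most $\beta^2/4$ under the assumption on $n$. ∎

## D Proof of Theorem 2

Constants in this appendix depend on $(d,\delta)$. All estimators used commute with translations, so we work with the origin of Proposition 2. We first show that the estimator (5) satisfies
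$$T\ge C\big(\varepsilon^{-(d+2)}+\ell_1^2\Gamma_d(\varepsilon)\big)\quad\Longrightarrow\quad\mathbf P\big(|\hat f(\xi)-f(\xi)|>C\varepsilon\big)\le7\delta.\tag{11}$$

**Step 1: the shape of the data.** Let $\hat\mu_1$ and $\hat\mu_2$ be the empirical measures of $u_t=G^{-1/2}x_t$ over $[0,n)$ and $[n,2n)$. Choose $s\ge1$ with $\mathbf P(|u_0|>s)\le\delta/40$.

For a slab $S$ of width $\zeta\le1$, the grid cubes of side $\zeta$ that meet $S\cap B(0,s)$ have total volume $\lesssim\zeta$. By Proposition 3, we can fix $\zeta$ so that their stationary probability is at most $0.05$ for every such slab. Apply Proposition 5 with $\eta=\kappa=\zeta$ and $\beta=\delta/80$. By Markov's inequality, with probability at least $1-\delta$, for $i=1,2$,
$$\hat\mu_i(B(0,s))\ge0.9,\qquad\hat\mu_i(S\cap B(0,s))\le0.1\ \text{ for every slab $S$ of width }\zeta.\tag{12}$$

Under (12), the whitened least-volume ellipsoid has volume at most $\operatorname{vol}B(0,s)$. Its intersection with $B(0,s)$ has $\hat\mu_1$-mass at least $0.4$. So it meets that ball and fits in no slab of width $\zeta$. Its semi-axes therefore lie between $\zeta/2$ and $s^d(2/\zeta)^{d-1}$. Hence, for a constant $K_0\ge1$,
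$$K_0^{-2}G\preceq\hat G\preceq K_0^2G,\qquad|\hat m|_{G^{-1}}\le s+K_0.\tag{13}$$
The event (13) depends only on $x_0,\dots,x_{n-1}$.

**Step 2: the slope.** Set $K_1=K_0(2s+K_0)$. Let $\mathcal T$ be the set of regression times and $\phi_t=(1,u_t)$. Under (13), $\mathcal T$ contains every $t\in[n,2n)$ with $|u_t|\le s$, and $|\phi_t|\lesssim1$ on $\mathcal T$.

Let $(\alpha,v)\in\mathbb R\times\mathbb R^d$ be a unit vector. If $|v|\le1/(4s)$, then $|\alpha+\langle v,u\rangle|\ge1/2$ on $B(0,s)$. Otherwise $|\alpha+\langle v,u\rangle|\ge\zeta/(8s)$ outside a slab of width $\zeta$. So (12) implies $\sum_{t\in\mathcal T}\phi_t\phi_t^\top\succeq cnI$. Since $x_{t+1}=AG^{1/2}u_t+r(x_t)+w_t$, the normal equations give
$$\|(\hat A-A)G^{1/2}\|\lesssim\frac1n\sum_{t=n}^{2n-1}|r(x_t)|+\frac1n\Big\|\sum_{t\in\mathcal T}w_t\phi_t^\top\Big\| .$$
The first term has mean $\lesssim1/\ell$ by Proposition 2. After multiplication by the indicator of (13), the second sum is a martingale with second moment $\lesssim n$. Outside a further event of probability $\delta$,
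$$\|(\hat A-A)G^{1/2}\|\lesssim1/\ell+n^{-1/2}.\tag{14}$$

**Step 3: there are enough neighbours.** Let $\bar\eta=\min\{1,\varepsilon\ell\}\ge\varepsilon$. Set $\kappa_1=\eta_0/K_0^2$, with $\eta_0$ from Proposition 4. Under (13), the whitened neighbourhood used in (5) lies between the balls of radii $\eta_0\bar\eta/K_0^4$ and $\eta_0\bar\eta$ around $G^{-1/2}\xi$. In particular, it contains the grid cube $Q$ of side $\eta_0\bar\eta/(K_0^4\sqrt d)$ in which $G^{-1/2}\xi$ falls.

At most $C\varepsilon^{-d}$ cubes of this grid meet $B(0,s)$. Hence $\pi_Q\gtrsim\varepsilon^d$ except with probability $2\delta$. Count visits during $[n,2n)$. Since $\xi$ is independent of the data, Proposition 5 gives
$$\mathbf P(N_Q<n\pi_Q/2)\le2\,\mathbf E\sum_{Q'}|N_{Q'}/n-\pi_{Q'}|\le\delta .$$
Outside these events, $N_Q\gtrsim n\varepsilon^d$. This is at least $k$ if the constant in (11) is large enough.

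**Step 4: the error.** On the events above,
$$\hat f(\xi)-f(\xi)=\frac1k\sum_{t\in I_\xi}\big[r(x_t)-r(\xi)\big]+\frac1k\sum_{t\in I_\xi}(\hat A-A)(\xi-x_t)+\frac1k\sum_{t\in I_\xi}w_t .$$
By Proposition 4, the first term is $\lesssim\bar\eta/\ell\le\varepsilon$ except with probability $\delta$. By (14), the second is $\lesssim(1/\ell+n^{-1/2})\bar\eta\lesssim\varepsilon$. Given $\xi$, whether a time $t$ is selected is decided before $w_t$ is drawn, and at most $k$ times are selected. So the third term has second moment at most $d/k\le d\varepsilon^2$, and it is $\lesssim\varepsilon$ except with probability $\delta$. This proves (11).

**Conclusion for $d\ge2$.** We have $\Gamma_d\asymp\gamma_d$ and $\ell_1^2\le\tau$. By Step 1, every whitened slab of width $\zeta$ has stationary probability at most $1/2$. Hence $\operatorname{Cov}\xi\succeq(\zeta^2/8)G$, so also $\ell_1^2\lesssim\|\operatorname{Cov}\xi\|$. The theorem follows from (11) after rescaling $\varepsilon$ and $\delta$ by constants.

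**Conclusion for $d=1$.** Here $\ell^2=1/(1-A^2)$. By (11), for any constant $K$, the estimator (5) succeeds with $T\ge C_K\varepsilon^{-3}$ provided that $\ell\le K/\varepsilon$. For larger $\ell$ we use a second estimator.

Let $a\in\{\pm1\}$ be nearest to $A$. Then $|A-a|\le\ell^{-2}$, and Proposition 2 gives
$$\mathbf E|f(\xi)-a\xi|\lesssim1/\ell.\tag{15}$$
Put $\tilde f(x)=x$ if $|x_1-x_0|\le K_2$, and $\tilde f(x)=\frac1k\sum_{t<k}(x_t+x_{t+1})-x$ otherwise.

If $a=1$, then $\mathbf E|x_1-x_0|\lesssim1$. We can thus fix $K_2$ so that the first branch is taken with probability at least $1-\delta$. If $a=-1$, then $\mathbf E|x_1+x_0|\lesssim1$. By Proposition 3, $|x_0|$ is large in probability when $\ell$ is large. So there is $K_3$ such that the second branch is taken with probability at least $1-\delta$ whenever $\ell\ge K_3/\varepsilon$. By (15), the formula in the correct branch has expected error $\lesssim1/\ell+k^{-1/2}$. Hence, for $\ell\ge K_3/\varepsilon$, the error of $\tilde f$ is $\lesssim\varepsilon$ with probability at least $1-2\delta$.

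It remains to choose between the two estimators. Use $\tilde f$ if $|x_{2j}-x_0|>K_4/\varepsilon$, and (5) otherwise, with constants fixed as follows.

- Since $\mathbf E|x_{2j}-x_0|\lesssim\ell$ for every $j$, we can fix $K_4$ so that (5) is chosen with probability at least $1-\delta$ when $\ell\le K_3/\varepsilon$.
- By (15), $x_{2j}-x_0$ is a $N(0,2j)$ variable plus an error of mean absolute value $\lesssim j/\ell$. Fix $j\asymp\varepsilon^{-2}$ with $\mathbf P(|N(0,2j)|\le2K_4/\varepsilon)\le\delta$. Then there is $K_5\ge K_3$ such that $\tilde f$ is chosen with probability at least $1-2\delta$ when $\ell\ge K_5/\varepsilon$.

For $\ell$ between $K_3/\varepsilon$ and $K_5/\varepsilon$, both estimators succeed. Thus $T\ge C\varepsilon^{-3}$ gives error $\lesssim\varepsilon$ with probability at least $1-9\delta$ for every $\ell$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎
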